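\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Sharp Asymptotic Round Bound for\\
  Message-passing Scans over Arbitrary Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In a range scan, each of $p$ ranked processors contributes a vector
  and requests the sum of the vectors in an arbitrary interval of
  ranks, under an associative operator that need not be commutative.
  Inclusive, exclusive and segmented scans, moving sums, broadcast and
  all-reduce are special cases. Let $N$ be the larger of the longest
  interval length and the largest number of intervals containing one
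  rank. With one-ported communication, $\ceil{\log_2 N}$ rounds are
  necessary.

  We prove that $\ceil{\log_2((3/2+\varepsilon)N)}$ rounds with one
  vector per message suffice for every range scan whose intervals are
  known in advance, provided that $p\leq cN$ and $N$ is sufficiently
  large in terms of $\varepsilon>0$ and $c$. No constant below $3/2$
  works for all $c$, even with messages of unlimited size. In
  particular, for large $p$, every range scan takes at most
  $\ceil{\log_2 p}+1$ rounds. The main tool moves a running doubling
  computation to arbitrary processors, and delivers unrelated messages
  on the way, at the cost of an arbitrarily small fraction of a round.
  The required $N$ is far beyond the size of real systems.

  Two further results hold for every $p\geq 2$. With
  $q=\ceil{\log_2 p}$, every range scan can be done in $q+4$ rounds.
  For general associative operators and one vector per message, an
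  exclusive scan and an all-reduce together take exactly $q$ rounds if
  $p=2^q$ or $2^b(2^q-p)\geq 2^{q-2}$, where $2^b$ is the largest
  power of two dividing $p$, and exactly $q+1$ rounds otherwise.
\end{abstract}

\section{Introduction}

Scans belong to a larger family of collective operations that deliver
sums over consecutive processors to designated processors. Let each
processor $r$, $0\leq r<p$, own an input vector $V_r$, and let $\oplus$
be an associative operator that is applied element-wise. We assume
neither commutativity, nor inverses, nor a neutral element. For an
interval $I=[x,y)$ of ranks, write
\begin{align*}
  V[I] &= V_x\oplus V_{x+1}\oplus\cdots\oplus V_{y-1} .
\end{align*}
We study the following two problems.
\begin{itemize}
\item
  \emph{Range scan}: Each processor $r$ requests an interval $I_r$,
  possibly empty, and has to compute $V[I_r]$.
\item
  \emph{Scan with total}: Each processor $r$ has to compute both its
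  exclusive prefix sum $V[0,r)$ and the total $V[0,p)$.
\end{itemize}
The scan, exclusive scan, broadcast, reduce and all-reduce collectives
of MPI~\cite{MPI} are range scans. So are segmented scans, moving
sums~\cite{MaslenRockmore}, and any of these followed by a permutation
of the results. A scan with total is what is needed to give each
processor its offset in a distributed array together with the size of
the array.

The processors are fully connected and one-ported. In a communication
round, each of them can send one vector and simultaneously receive one
vector. Between rounds, it can copy vectors and apply $\oplus$. The
requests are known when the schedule is made, as for a persistent
collective operation, and the schedule does not depend on the input
values. Different processors may bracket the same sum differently.
The \emph{load} of a range scan is
\begin{align*}
  \max\Bigl(\max_r |I_r|,\ \max_i |\{r: i\in I_r\}|\Bigr) ,
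\end{align*}
which is at most $p$. After $k$ rounds, a processor depends on at most
$2^k$ inputs, and an input has reached at most $2^k$ processors. Load
$N$ therefore requires $\ceil{\log_2 N}$ rounds.

This bound is met in several regular cases. Doubling of sliding windows
solves the inclusive scan in $\ceil{\log_2 p}$
rounds~\cite{HillisSteele,KoggeStone}. Bar-Noy, Kipnis and
Schieber~\cite{BarNoyKipnisSchieber} achieve the same for all-reduce
with a commutative operator. Without commutativity, Rabenseifner and
Tr\"aff~\cite{RabenseifnerTraff} use $\ceil{\log_2 p}+1$ rounds, and
one round less for special counts such as $3\cdot 2^k$ and
$9\cdot 2^k$. Their algorithms also guarantee the same bracketing on
all processors. Sums over arbitrary intervals are well understood in
terms of the number of operator
applications~\cite{AlonSchieber,ChazelleRosenberg,Yao}, but these
bounds do not account for the ports. We know of no earlier sharp bound
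on the number of rounds.

Our starting point is a recent exclusive scan algorithm of
Tr\"aff~\cite{Traff26}, which for a parameter $q'$ takes
$\ceil{\log_2(p-1)+\log_2\frac{2^{q'}}{2^{q'}-1}}$ rounds. Shifting
the results of an inclusive scan by one rank would cost a full round.
His algorithm pays for the shift by shortening its windows by the
factor $1-2^{-q'}$, which is only a fraction of a round. This relies on
each result going to the neighboring rank. In this paper, we ask for
the price when the destination and both ends of every interval are
arbitrary.

We first show that the price is still a fraction of a round. For fixed
$\varepsilon>0$ and $c$, and sufficiently large $N$, every range scan
of load $N$ on $p\leq cN$ processors can be done in
\begin{align*}
  \ceil{\log_2 N+\log_2(3/2+\varepsilon)}
\end{align*}
rounds (Proposition~\ref{prop:main}). The constant $3/2$ is the
smallest one that works for all $c$, even for integer addition and
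messages of unlimited size (Proposition~\ref{prop:lower}). Hence, the
elementary lower bound is off by at most one round for every such
instance. The difficulty is that doubling keeps most ports busy in
every round, while the individual requests seem to need several rounds
of routing of their own. Proposition~\ref{prop:relocate} hides any fixed
number of routing rounds in the doubling rounds. It uses the principle
of the counter-current heat exchanger, which is classical in physics,
see~\cite{MishchenkoPshenichka} for a discrete form. The threshold on
$N$ in our proof is astronomically large, so the result settles the
asymptotic round complexity but does not give a practical algorithm.

Secondly, we give results for all $p\geq 2$. Standard techniques solve
every range scan in $\ceil{\log_2 p}+4$ rounds
(Proposition~\ref{prop:simple}). For scan with total, and for
all-reduce with a general associative operator, we determine the exact
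number of rounds (Proposition~\ref{prop:total}). This also shows that
the bound $\ceil{\log_2 p}+1$ for range scans is attained for
infinitely many $p$.

\section{Hypercube and Sliding Window Algorithms}
\label{sec:blocks}

The schedule knows which partial sums are empty. Such sums are never
sent or added, and every processor is considered to know them. A
\emph{$g$-relation} is a set of messages in which every processor is
the sender of at most $g$ and the receiver of at most $g$. By
K\H{o}nig's theorem, the edges of a bipartite multigraph of maximum
degree $g$ split into $g$ matchings, so a $g$-relation can be delivered
in $g$ rounds.

We recall the \emph{hypercube scan}, see for instance~\cite{Grama}.
Processors numbered $0,\ldots,n-1$ know the sums of consecutive
intervals. The $k$-block of $x$ is the interval $[i2^k,(i+1)2^k)$
containing $x$, and it is \emph{full} if it lies in $[0,n)$. In round
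$k=0,1,\ldots$, processor $x$ sends the sum over its $k$-block to the
processor whose number differs in bit $k$, provided that the block is
full and the partner exists. By induction, the following invariant
holds after $k$ rounds. Processor $x$ knows the sum over the part of
its $k$-block before $x$. If the block is full, it also knows the sum
over the part after $x$, and thus the sum over the block.

This gives a \emph{list algorithm} for any multiset of nonempty
intervals. Write down the inputs in rank order, and insert for each
interval one mark before its first input and one after its last. Cut
the list into $n$ chunks of at most $g$ items. Give each chunk its own
processor, called its \emph{server}, and send the inputs of the chunk
to the server. The servers then run $\max(0,\ceil{\log_2 n}-1)$ rounds
of the hypercube scan. If both marks of an interval are in the same
chunk, its server knows the sum. Otherwise, they are in chunks $x<y$.
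If $k$ is the highest bit in which $x$ and $y$ differ, the $k$-blocks of
$x$ and $y$ are adjacent and the former is full. The sum is then a
suffix known to server $x$ followed by a prefix known to server $y$,
which is the usual decomposition for range
queries~\cite{AlonSchieber}. In both cases, it remains to send at most
one vector per mark.

\begin{proposition}
  \label{prop:simple}
  Every range scan on $p\geq 2$ processors can be done in
  $\ceil{\log_2 p}+4$ rounds.
\end{proposition}

\begin{proof}
  The list has at most $3p$ items, so $g=3$ gives at most $p$ chunks.
  A chunk that contains inputs is served by the owner of one of them,
  and the other chunks by unused processors. Two rounds bring the
  inputs to the servers, at most $\ceil{\log_2 p}-1$ rounds are spent
  on the hypercube scan, and the final messages form a $3$-relation.
\end{proof}

The first two and the last three of these rounds are used for routing.
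To hide such rounds, we need a form of doubling that can vacate
processors while it runs.

A \emph{row} is a sequence of one or more consecutive, possibly empty
intervals, its \emph{tiles}. Their union is the \emph{span} of the row.
Every tile has a \emph{holder}, which is a processor that knows its sum.
The holders of all tiles of all rows in use are distinct. Given a row
with $n$ tiles, we can pad it with empty tiles on unused processors to
a multiple of $2^k$, and run the hypercube scan on each group of $2^k$
consecutive holders. These $k$ \emph{doubling rounds} turn the row into
$2^k$ copies of a row with the same span and $\ceil{n/2^k}$ tiles.

Next, fix a sequence of tiles numbered from $1$, and regard tiles with
numbers outside the sequence as empty. A \emph{lane of width}
$\ell\geq 0$ is a sequence of processors $A(1),A(2),\ldots$ with the
invariant that
\begin{center}
  $A(x)$ knows the sum of the tiles $x-\ell+1,\ldots,x$.
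\end{center}
All lanes have the same length and are disjoint. Unused processors in
any order form a lane of width $0$. In one round, a lane doubles its
width if each $A(x)$ receives from $A(x-\ell)$, as
in~\cite{HillisSteele,KoggeStone}. Alternatively, two lanes $A$ and $A'$
of widths $\ell$ and $\ell'$ can \emph{meet}: Each $A(x)$ receives from
$A'(x-\ell)$, and each $A'(x)$ receives from $A(x-\ell')$. Nothing is
received from positions below $1$, whose sums would be empty. Both
lanes then have width $\ell+\ell'$. We let every lane double in every
round in which it does not meet another lane.

Start with widths $1$ and $0$, and define the \emph{weight} of a lane
after $t$ rounds as its width divided by $2^t$. Doubling preserves the
weight, and a meeting replaces two weights by their average. All
weights thus stay in $[0,1]$. Copying a lane to new processors and
dropping the old lane loses half of the weight, that is, one round. We
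do better with many lanes at once. A \emph{move} takes $m$ old lanes
$A_0,\ldots,A_{m-1}$ and $m$ new lanes $A'_0,\ldots,A'_{m-1}$ of width
$0$. It lasts $2m-1$ rounds, and $A_i$ meets $A'_k$ in round $i+k$.
Afterwards, the old lanes are dropped. Table~\ref{tab:move} gives an
example.

\begin{table}
  \caption{Widths during a move with $m=2$. The new lanes end with
    total width $10$. Copying once and doubling twice would give $8$.}
  \label{tab:move}
  \begin{center}
    \begin{tabular}{llrrrr}
      \toprule
      & Meetings & $A_0$ & $A_1$ & $A'_0$ & $A'_1$ \\
      \midrule
      Initially & & 1 & 1 & 0 & 0 \\
      After round 0 & $(A_0,A'_0)$ & 1 & 2 & 1 & 0 \\
      After round 1 & $(A_0,A'_1)$, $(A_1,A'_0)$ & 1 & 3 & 3 & 1 \\
      After round 2 & $(A_1,A'_1)$ & 2 & 4 & 6 & 4 \\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

A bounded number of moves gives the following operation, which we call
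a \emph{relocation}. For comparison, $C$ plain doubling rounds multiply
the number of rows by $2^C$.

\begin{proposition}
  \label{prop:relocate}
  For every $0<\delta<1$ and every integer $g\geq 1$, there are
  positive integers $C$ and $w\geq(1-\delta)2^C$ with the following
  property. Let rows with $n_1,n_2,\ldots$ tiles be held among
  $p\geq 32$ processors, where $\sum_i(n_i+w)\leq 3p/4$. Then all of
  the following can be achieved together in $C$ rounds.
  \begin{enumerate}
  \item
    Row $i$ is replaced by $w$ rows with the same span. These have at
    most $n_i/w+2$ tiles each and at most $n_i+w$ tiles together, and
    they come in pairs with identical tiles.
  \item
    The new tiles depend only on the old tiles, and their distinct
    holders can be prescribed arbitrarily.
  \item
    Any given $g$-relation is delivered, if the senders know its
    vectors at the start.
  \end{enumerate}
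\end{proposition}

\begin{proof}
  We first show that a move loses weight at most $\sqrt{m/2}$. The
  weight that enters the meeting $(i,k)$ of $A_i$ and $A'_k$ is split
  evenly. One half continues in $A_i$ to the meeting $(i,k+1)$, and the
  other half in $A'_k$ to the meeting $(i+1,k)$. The initial weight of
  $A_i$, which is at most $1$, thus spreads like a random walk from
  $(i,0)$. It ends in an old lane exactly if the walk has made at most
  $m-1-i$ steps of the second kind when it makes its $m$th step of the
  first kind. Let $Z$ be the number of tails before the $m$th head in
  fair coin tossing, which has mean $m$ and variance $2m$. The loss is
  at most
  \begin{align*}
    \sum_{i=0}^{m-1}\Pr(Z\leq m-1-i)
    &= \mathbb{E}\max(0,m-Z)
    = \tfrac12\,\mathbb{E}|Z-m| \leq \sqrt{m/2} .
  \end{align*}

  Choose a power of two $m$ with $2200\sqrt{m/2}\leq 16\delta m$, and
  let $M=16m$. After $\log_2 M$ doubling rounds, row $i$ has become $M$
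  copies of a row with $n'_i=\ceil{n_i/M}$ tiles. These are $M$ lanes
  of width $1$. We will subject them to a sequence of moves, meetings
  and doublings that depends only on $m$ and $g$, and that ends with
  $M$ lanes of a common width $\ell$. Set $w=M\ell$, and extend the
  lanes of row $i$ to length $n'_i+\ell-1$ by unused processors, whose
  sums are initially empty. They occupy $M(n'_i+\ell-1)\leq n_i+w$
  processors. All rows are treated simultaneously and in the same way.

  Divide the $M$ lanes of each row into $16$ \emph{batches} of $m$
  lanes. Over all rows, a batch occupies at most $3p/64$ processors,
  and at least $p/4$ processors belong to no lane. Since
  $p/4-p/5\geq 3p/64$, we can move a batch to unused processors outside
  any given set of at most $p/5$ processors. Moving the batches one
  after the other clears this set of lanes.

  Partition the processors into $16$ groups of size at most
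  $\ceil{p/16}$. Two groups have at most $p/5$ processors together. For
  each of the $120$ pairs of groups, clear their union by $16$ moves.
  Then spend $g$ rounds on the undelivered messages of the $g$-relation
  that have both ends in this union, while the lanes double elsewhere.
  This delivers all messages.

  The final positions of the lanes will be the new tiles. Each batch
  therefore has a prescribed target set of at most $3p/64$ processors,
  and these sets are disjoint. Place the batches in turn. First move
  all batches that have not yet been placed to processors outside the
  current target set. Then move the current batch onto its target set,
  in the prescribed order. We perform all these moves whether they are
  needed or not. Their total number is at most
  $120\cdot 16+16\cdot 17<2200$, so the total weight of the $M$ lanes
  is still at least $(1-\delta)M$.

  Finally, let the lanes meet in $\log_2 M$ rounds along the dimensions
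  of a hypercube. This makes their weights equal. If $C$ is the total
  number of rounds, then $\ell\geq(1-\delta)2^C/M$, as required. In a
  lane of row $i$, the positions in one residue class modulo $\ell$
  form a row with the original span. It has at most
  $\ceil{(n'_i+\ell-1)/\ell}\leq n_i/w+2$ tiles. Each of the $M$ lanes
  gives the same $\ell$ rows, and $M$ is even.
\end{proof}

\section{A Range Scan Algorithm}
\label{sec:range}

We cut the ranks into a bounded number of intervals, called
\emph{cells}. The \emph{core} of a request is the union of the cells
that it contains. The rest of the request consists of at most two
\emph{tails}, each a proper, nonempty subinterval of a cell. Processors
with the same core, possibly the empty one, form a \emph{class}.

There are few different cores, and we compute their sums with rows. The
tails are individual, but they are so short and overlap so little that
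the list algorithm finishes them early, on a small part of the system.
One relocation brings the inputs to the servers of the list algorithm.
A second one distributes their results and puts the rows on the
processors that need them. Algorithm~\ref{alg:range} shows the five
phases. The constant $3/2$ comes from the first and the last phase,
which have to handle inputs and requests that fit into no regular
group.

\begin{algorithm}
  \caption{The range scan algorithm with $T=2j+2C+u$ rounds. The
    constants $j$ and $C$ depend only on $\varepsilon$, and
    $z=\floor{2^{j+1}/3}$.}
  \label{alg:range}
  \begin{algorithmic}
    \Procedure{RangeScan}{$V,I_0,\ldots,I_{p-1},\oplus$}
    \State Build $z$ rows for each cell
    \Comment Opening, $j$ rounds
    \State Relocate, and send the inputs to the servers
    \Comment $C$ rounds
    \State In parallel: \Comment Doubling, $u$ rounds
    \State \quad the servers run the list algorithm on the tails
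    \State \quad the rows are doubled, concatenated into cores, and
    doubled again
    \State Relocate, and send the tails to their requesters
    \Comment $C$ rounds
    \State Give each processor the sum of its core
    \Comment Closing, $j$ rounds
    \State Add tails and core locally in rank order
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{proposition}
  \label{prop:main}
  For all $\varepsilon>0$ and $c\geq 1$, there is an $N_0$ such that
  for $N_0\leq N\leq p\leq cN$, every range scan of load at most $N$ on
  $p$ processors is solved by Algorithm~\ref{alg:range} in
  $T=\ceil{\log_2((3/2+\varepsilon)N)}$ rounds.
\end{proposition}

\begin{proof}
  Let $\gamma=1/(3/2+\varepsilon)$, and choose $\theta,\delta\in(0,1)$
  with $\gamma<\frac23\theta(1-\delta)^2$. For odd $j\geq 3$, define
  integers $B,a,z$ by
  \begin{align*}
    B &= 2^j, & B/2 &= 3a+1, & z &= 4a+1=\floor{2B/3} .
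  \end{align*}
  Fix $j$ so large that $\gamma\leq\theta(1-\delta)^2z/B$ and
  $\theta z+4\leq z$. Take $C$ and $w$ from
  Proposition~\ref{prop:relocate} for $\delta$ and $g=48$, and let
  $u=T-2j-2C$. Then
  \begin{align}
    \label{eq:budget}
    N &\leq \gamma 2^T = \gamma B^2 2^{2C}2^u \leq \theta zBw^2 2^u .
  \end{align}
  Asymptotic notation refers to $N\to\infty$, with constants that
  depend only on $\varepsilon$ and $c$. In particular, $2^u=\Theta(p)$.

  \medskip\noindent\emph{Cells and tails.}
  Sort the at most $2p$ endpoints of the nonempty requests, with
  repetitions. Cut $[0,p)$ at every $2^u$th endpoint and at all
  multiples of $2^u$. This gives at most $3p/2^u+1=O(1)$ cells, and
  hence $O(1)$ classes. A cell has at most $2^u$ ranks, and fewer than
  $2^u$ endpoints lie strictly inside it. Each tail accounts for such
  an endpoint, so the cell contains fewer than $2^u$ tails.

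  We apply the list algorithm with $g=48$ to the tails of each cell
  separately. The list of a cell has at most $3\cdot 2^u$ items, so $u$
  rounds suffice for its hypercube scan. All lists together have at
  most $5p$ items and need at most $5p/48+O(1)\leq p/8$ servers, which
  we choose arbitrarily. Both the messages to the servers and the
  messages from the servers to the requesters form a $48$-relation.

  \medskip\noindent\emph{Opening.}
  Cut each cell into \emph{groups} of $B$ consecutive processors and
  fewer than $B$ \emph{singles}. There are $O(1)$ singles. Dissolve
  $O(1)$ groups into \emph{pairs} of adjacent processors, and attach
  each single to a pair of its own.

  In each remaining group, run the hypercube scan for $j$ rounds, but
  from round $1$ on omit all messages to the members whose number is
  $3$ modulo $4$. From round $2$ on, these members would only send to
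  each other. The other $3B/4\geq z$ members thus obtain the sum of the
  group. The omitted members are \emph{helpers}. There are $p/4-O(1)$
  of them, and they are free to receive from round $1$ on and to send
  from round $2$ on.

  In rounds $1,\ldots,j-1$, each single and each member of a pair is
  the root of its own binomial broadcast tree with $3a+1$ nodes, whose
  other nodes are helpers. The subtrees of the root have sizes
  $2^{j-2},\ldots,2,1$, and the root can send a different vector into
  each. By the binary expansion of $a$, it can produce $a$ holders of
  one vector and $2a+1$ holders, itself included, of another.

  A pair without a single exchanges its inputs in round $0$, and both
  members broadcast their sum. A pair $x,y=x+1$ with a single $s$ sends
  inputs along the cycle $s\to x\to y\to s$ in round $0$. Its trees
  then produce the following holders:
  \begin{center}
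    \begin{tabular}{ll}
      root $y$: & $3a+1$ holders of $V_x\oplus V_y$,\\
      root $x$: & $a$ holders of $V_x$ and $2a+1$ holders of $V_s$,\\
      root $s$: & $a$ holders of $V_y$ and $2a+1$ holders of $V_s$.
    \end{tabular}
  \end{center}
  The pair can now appear in $z=4a+1$ rows, as one tile or as two, and
  so can the single. After $j$ rounds, each cell $X$ is therefore the
  span of $z$ rows with at most $|X|/B+O(1)$ tiles each.

  \medskip\noindent\emph{First relocation.}
  There are $O(1)$ rows with at most $zp/B+O(1)\leq 2p/3+O(1)$ tiles in
  total, so Proposition~\ref{prop:relocate} applies. We use it to send
  the inputs to the servers and to put all new tiles on processors that
  are not servers. Each cell $X$ now has $zw$ rows with at most
  $|X|/(Bw)+O(1)$ tiles each.

  \medskip\noindent\emph{Doubling.}
  The servers run their hypercube scans during the next $u$ rounds. Let
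  $v=\floor{u/2}$, so that $2^v$ and $2^{u-v}$ are both
  $\Theta(\sqrt p)$. Apply $v$ doubling rounds to all rows. With
  padding, this uses at most $2p/3+o(p)$ processors. Each cell $X$ then
  has $zw2^v$ rows with at most $|X|/(Bw2^v)+O(1)$ tiles each.

  For each class $Q$, form $\ceil{|Q|/(Bw2^{u-v})}+1$ rows whose span is
  its core. Each of them is the concatenation of one unused row from
  every cell of the core, or one empty tile if the core is empty. This
  takes no communication. A cell lies in at most $N$ requests, so
  by~\eqref{eq:budget}, the number of its rows that we use is at most
  \begin{align*}
    \frac{N}{Bw2^{u-v}}+O(1) &\leq \theta zw2^v+O(1) \leq zw2^v .
  \end{align*}
  There are thus enough rows, and the others are dropped. A core has
  length at most $N$, so again by~\eqref{eq:budget}, the number of
  tiles in a concatenated row is at most
  \begin{align*}
    \frac{N}{Bw2^v}+O(1) &\leq \theta zw2^{u-v}+O(1) .
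  \end{align*}
  Apply $u-v$ more doubling rounds. This gives at most $p/(Bw)+o(p)$
  rows, with $n_i\leq\theta zw+2$ tiles in row $i$. Consequently,
  \begin{align}
    \label{eq:space}
    \sum_i(n_i+w)
    &\leq \Bigl(\frac{p}{Bw}+o(p)\Bigr)\,w\,(\theta z+3)
    \leq \frac{2p}{3}+o(p) .
  \end{align}
  In particular, the rows and their padding fit on the at least $7p/8$
  processors that are not servers throughout this phase.

  \medskip\noindent\emph{Second relocation.}
  By~\eqref{eq:space}, Proposition~\ref{prop:relocate} applies again.
  We use it to deliver the tails and to put the new tiles where the
  closing needs them. Tiles that are not needed go to arbitrary other
  processors. Every new row has at most $\theta z+4\leq z$ tiles, and
  we treat it as having exactly $z$ by appending empty ones. Class $Q$
  has at least $|Q|/B+w2^{u-v}$ rows, in pairs with identical tiles.
  The closing uses at most $|Q|/B+O(1)$ of them.

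  \medskip\noindent\emph{Closing.}
  Cut each class into \emph{teams} of $B$ processors and fewer than $B$
  singles. Dissolve $O(1)$ teams into pairs, and attach each single to
  a pair of its own. These singles and pairs are unrelated to those of
  the opening.

  Each remaining team gets one row of its class, placed in order on its
  first $z$ members. The other members hold empty tiles. The hypercube
  scan gives all members the sum of the core in $j$ rounds. Since
  $z\leq 3B/4$, the last quarter of the team receives nothing in the
  first $j-2$ of these rounds and sends nothing in the first $j-1$.
  These $p/4-O(1)$ processors can therefore be non-root nodes of
  binomial reduction trees that run in the first $j-1$ rounds.

  Each single and each member of a pair is the root of its own such
  tree, which has $3a+1$ nodes with at most one tile each. We put
  consecutive tiles in order on each subtree of the root. As the sums
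  of the subtrees arrive separately, the root can collect either one
  sum of $3a+1$ consecutive tiles, or two sums of $a$ and at most
  $2a+1$ consecutive tiles from different rows.

  A pair $x,y$ gets two rows of its class with identical tiles.
  Processor $y$ collects the first $3a+1$ tiles of one row, and $x$
  collects the last $a$. If the pair has no single, they exchange these
  sums in the last round. If it has a single $s$, then $s$ collects the
  last $a$ tiles of the other row. We also take a row of the class of
  $s$, of which $s$ collects the first $2a+1$ tiles and $x$ the last
  $2a$. In the last round, $y$ sends its sum to $x$, processor $x$
  sends its part of the core of $s$ to $s$, and $s$ sends its part of
  the core of the pair to $y$. All three now have their cores.

  The holders prescribed for the closing are distinct. Every processor
  ends with its core and its tails after $j+C+u+C+j=T$ rounds.
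\end{proof}

The same proof with $g=48+h$ in Proposition~\ref{prop:relocate}
delivers an additional $h$-relation of unrelated vectors within the $T$
rounds, for any fixed $h$. Only $N_0$ changes.

The loss in the closing is unavoidable. One request that is unrelated
to all others already forces it.

\begin{proposition}
  \label{prop:lower}
  For all integers $c\geq 1$ and $N\geq 4$, there is a range scan of
  load at most $N$ on $p=cN$ processors that requires at least
  $\log_2\bigl(\frac32\floor{\frac{cN}{c+1}}\bigr)$ rounds. This holds
  for every communication pattern that is independent of the input
  values, even for integer addition and arbitrary messages of unlimited
  size.
\end{proposition}

\begin{proof}
  Take disjoint intervals $X_0,\ldots,X_c$ of length
  $n=\floor{cN/(c+1)}\geq 2$. Processor $0$ requests $X_0$. Every other
  processor requests one of $X_1,\ldots,X_c$, with at most $N$ requests
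  for each. Consider a schedule with $T\geq 1$ rounds. Let $K_r$ be the
  set of ranks from which information can have reached $r$ before the
  last round. Then $|K_r|\leq H=2^{T-1}$.

  If $n\leq H$, then $2^T\geq 2n$ and we are done. Otherwise, every
  processor must receive from another one in the last round, and so
  every processor also sends. Let processor $0$ receive from $f\neq 0$
  and send to $t\neq 0$. The requests of $0$, $f$ and $t$ give,
  respectively,
  \begin{align*}
    |K_0\cap X_0|+|K_f\cap X_0| &\geq n, &
    |K_f\setminus X_0| &\geq n-H, &
    |K_0\setminus X_0| &\geq n-H .
  \end{align*}
  Adding these yields $2H\geq 3n-2H$, that is, $2^T\geq 3n/2$.
\end{proof}

For large $c$, the bound approaches $\log_2(3N/2)$, so the constant in
Proposition~\ref{prop:main} cannot be lowered. In whole rounds, we
obtain the following.

\begin{corollary}
  \label{cor:oneround}
  For fixed $c$ and sufficiently large $N$, the optimal number of
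  rounds for any range scan of load $N\geq p/c$ is $\ceil{\log_2 N}$ or
  $\ceil{\log_2 N}+1$. For sufficiently large $p$ and
  $q=\ceil{\log_2 p}$, every range scan can be done in $q+1$ rounds,
  and in $q$ rounds if $p\leq 0.66\cdot 2^q$.
\end{corollary}

\begin{proof}
  Use Proposition~\ref{prop:main} with $\varepsilon=0.01$, and with
  $N=p$ for the second claim.
\end{proof}

\section{Another Algorithm: Scan with Total}
\label{sec:total}

The second algorithm of~\cite{Traff26} turns a commutative all-reduce
into an exclusive scan that needs no commutativity, but it no longer
computes the total. We now determine when both results can be had in
$q=\ceil{\log_2 p}$ rounds.

Consider adjacent segments of processors in which everyone knows its
exclusive prefix sum within the segment. Call a processor
\emph{complete} if it also knows the total of its segment. We use two
steps to join segments, the second of which is related to the
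treatment of three processors in~\cite{RabenseifnerTraff}.

The \emph{two-way step} takes one round. It requires that the left
segment has at least as many complete processors as the right segment
has processors. Each right processor receives the left total from a
different complete left processor, and sends the right total back if it
knows it. The joined segment has twice as many complete processors as
the right segment had.

The \emph{three-way step} takes two rounds. It joins three segments with
$n$ processors in all, if each has at least $\ceil{n/4}$ complete
processors. Form $\ceil{n/4}$ disjoint triples $x,y,z$ of complete
processors from the first, second and third segment. Add the remaining
processors to the triples, at most one processor $t$ to each. A triple
without $t$ passes the three totals around a cycle. Otherwise, if $t$
is in the first or third segment, then $x$ and $y$ exchange totals
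while $z$ sends its total to $t$. If $t$ is in the second segment, then
$y$ and $z$ exchange totals while $x$ sends its total to $t$. In the
second round, $x$ and $z$ exchange their accumulated totals, and so do
$y$ and $t$. In all cases, every processor becomes complete and learns
the sum of the segments before its own.

\begin{proposition}
  \label{prop:threequarters}
  For $k\geq 2$ and $1\leq n\leq 2^k$, an exclusive scan on $n$
  processors can be done in $k$ rounds such that at least
  $\min(n,3\cdot 2^{k-2})$ processors are complete.
\end{proposition}

\begin{table}
  \caption{Scan with total on five processors, where
    $S=V_0\oplus V_1$ and $S'=V_2\oplus V_3$. The entries give the
    vector sent and its receiver.}
  \label{tab:five}
  \begin{center}
    \begin{tabular}{llllll}
      \toprule
      Sender & 0 & 1 & 2 & 3 & 4 \\
      \midrule
      Round 0 & $V_0\to 1$ & $V_1\to 0$ & $V_2\to 3$ & $V_3\to 4$
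      & $V_4\to 2$ \\
      Round 1 & $S\to 3$ & $S\to 2$ & $V_2\to 4$ & $S'\to 0$
      & $V_4\to 1$ \\
      Round 2 & $S'\to 1$ & $S\to 4$ & $V_4\to 3$ & $S\oplus S'\to 2$
      & $V_4\to 0$ \\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

\begin{proof}
  Use the hypercube scan for $n=1,2,4$, the three-way step for $n=3$,
  and Table~\ref{tab:five} for $n=5$. For $n\geq 6$, we have $k\geq 3$
  and use induction on $k$. Let $h=2^{k-3}$.

  If $n\geq 7h$, take a left segment of $4h$ processors, which the
  hypercube scan makes complete, and a right segment of $n-4h$. If
  $6h\leq n<7h$, take a left segment of $n-3h$ processors and a right
  segment of $3h$. By induction, a segment of between $3h$ and $4h$
  processors has at least $3h$ complete ones after $k-1$ rounds. In
  both cases, the two-way step applies and gives at least
  $6h=3\cdot 2^{k-2}$ complete processors.

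  If $6\leq n<6h$, then $k\geq 4$ and $n\geq 3\ceil{n/4}$. Three
  segments of nearly equal size have between $\ceil{n/4}$ and $2^{k-2}$
  processors each. Since $\ceil{n/4}\leq 3\cdot 2^{k-4}$, the three-way
  step applies after $k-2$ rounds.
\end{proof}

This settles all $p\leq\frac34 2^q$. For larger $p$, we use
Proposition~\ref{prop:threequarters} at a different place in each of
several rows. Prefix and suffix sums then let us join pieces of rows
whose tiles do not fit together.

\begin{proposition}
  \label{prop:total}
  Let $p\geq 2$, $q=\ceil{\log_2 p}$ and $d=2^q-p$, and let $2^b$ be the
  largest power of two dividing $p$. Among algorithms that send one
  vector per message, only copy and apply $\oplus$, and are correct for
  every associative operator, the optimal number of rounds for scan
  with total is $q$ if $d=0$ or $2^bd\geq 2^{q-2}$, and $q+1$
  otherwise. The same holds for all-reduce alone.
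\end{proposition}

\begin{proof}
  At least $q$ rounds are needed, and $q+1$ suffice by
  Proposition~\ref{prop:threequarters}. For $d=0$, the hypercube scan
  takes $q$ rounds.

  Suppose that $0<d<2^{q-b-2}$ and that an all-reduce takes $q$ rounds.
  Let the inputs be distinct letters and let $\oplus$ be concatenation.
  Omit the messages that contribute to no result. Every remaining
  message is then the sum of an interval. Let $K_r^k$ be the set of
  ranks that occur in the input of $r$ or in the messages that it
  receives in the first $k$ rounds. Let $n_i^k$ be the number of $r$
  with $i\in K_r^k$. This number starts at $1$, at most doubles in each
  round, and ends at $p$. Hence
  $n_i^{b+2}\geq p/2^{q-b-2}>2^{b+2}-1$, which forces $n_i^k=2^k$ for
  all $k\leq b+2$.

  Fix $k=b+1$. Since all $n_i^k$ double in the next round, every
  processor $r$ sends a message that contains all of $K_r^k$. This set
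  is therefore an interval. Its length is exactly $2^k$, because no
  length exceeds $2^k$ and the lengths add up to $p2^k$. Each $K_r^k$
  thus contains exactly one multiple of $2^k$, and each such multiple
  in $[0,p)$ lies in exactly $2^k$ of these sets. It follows that
  $2^{b+1}$ divides $p$, a contradiction.

  Now suppose that $2^bd\geq 2^{q-2}$. Let $s$ be the least of
  $1,2,4,\ldots$ with $sd\geq 2^{q-2}$. Then $s$ divides $p$ and $d$,
  and $sd<2^{q-1}$. With $e=d/s$ and $L=2^q/s^2$, we get
  \begin{align*}
    L/4 &\leq e<L/2, & p &= s(sL-e) .
  \end{align*}
  Since $e\geq 1$, the power of two $L$ is at least $4$. The algorithm
  has three phases with $\log_2 s+\log_2 L+\log_2 s=q$ rounds in total.

  First, cut the processors into $sL-e$ blocks of $s$ consecutive
  processors, and run the hypercube scan in each block. Let $(x,i)$ be
  the $i$th processor of block $x$, both counted from $0$. For each $i$,
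  the processors $(x,i)$ hold a row whose tiles are the blocks.

  Second, cut row $i$ into consecutive groups
  $G_{i,0},\ldots,G_{i,s-1}$. The group $G_{i,i}$ has $L-e\leq 3L/4$
  members and uses Proposition~\ref{prop:threequarters}. The other
  groups have $L$ members and use the hypercube scan. Every processor
  obtains the total of its group and its prefix sum in the group, and
  outside $G_{i,i}$ also its suffix sum.

  Third, arrange all processors in new rows with $s$ tiles and span
  $[0,p)$. From each old row, we form $L-e$ new rows by taking one
  member of every group, with the group as its tile. This leaves $e$
  members of our choice in each $G_{i,k}$ with $k\neq i$. For each
  $0\leq i<s-1$, we form $e$ more rows from the members left in
  \begin{align*}
    G_{i+1,0},\ldots,G_{i+1,i},\ G_{i,i+1},\ldots,G_{i,s-1} .
  \end{align*}
  This uses every processor once. The listed groups cover the blocks
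  consecutively, except that $G_{i+1,i}$ and $G_{i,i+1}$ overlap in the
  $e$ blocks $x$ with $(i+1)L-e\leq x<(i+1)L$. For each such $x$, we
  choose $(x,i+1)$ and $(x,i)$ to be left over and put them in the same
  new row. The tile of $(x,i+1)$ is the part of its group before block
  $x$, and the tile of $(x,i)$ is the part of its group from block $x$
  on. Both sums are known from the second phase, and the overlap is
  gone.

  Every processor knows the sum from the left end of its tile up to,
  but excluding, its own rank. A hypercube scan on each new row
  therefore gives it both its exclusive prefix sum and the total.
\end{proof}

For $p\leq 32$, the extra round is needed exactly for
$p=7,13,15,25,27,29,30,31$. It is needed for every odd
$p>\frac34 2^q$. Since all-reduce is a range scan, the bound $q+1$ of
Corollary~\ref{cor:oneround} cannot be improved for these $p$.

\section{Summary}

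We considered scans in which every processor requests an arbitrary
interval that is known in advance. For load $N\geq p/c$ with fixed $c$
and sufficiently large $N$, they can be done in
$\ceil{\log_2((3/2+\varepsilon)N)}$ one-ported rounds with one vector
per message and without commutativity. No constant below $3/2$ works
for all $c$. Moving data between processors turned out to cost an
arbitrarily small fraction of a round, and the constant is determined
by the beginning and the end of the schedule. For every $p\geq 2$, we
gave a range scan with $\ceil{\log_2 p}+4$ rounds and found the exact
number of rounds for scan with total and for all-reduce with a general
associative operator.

Several questions are left open. For a bound in terms of $p$ alone, the
best constant in place of $3/2$ lies between $4/3$ and $3/2$ by
Propositions~\ref{prop:main} and~\ref{prop:total}. We do not know the
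sharp bound when the load is much smaller than $p$, nor whether
$\ceil{\log_2 p}+1$ rounds suffice for all range scans at realistic
processor counts.

\end{document}
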